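\documentclass[twocolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corol}{Corollary}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\dist}{dist}

\title{Shortest Dubins Reversal on a Flyable Loop: Circles Are the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
{\it A Dubins vehicle with minimum turn radius $r$ follows a closed planar loop of curvature at most $1/r$. It has to leave the loop and rejoin it in the opposite direction, at points of its own choice. We prove that a path of length at most $2\pi r$ always suffices, and that the full length $2\pi r$ is needed exactly when the loop is a circle, whatever its radius. The loop may be non-convex and may cross itself. On a convex loop the length is at least $\pi r$, with equality exactly for racetracks with turns of radius $r$ and legs of length at least $2r$. A convex loop of bounded length whose shortest reversal is within $\varepsilon$ of $2\pi r$ lies within $O(\varepsilon^{1/3})$ of a circle. The exponent $1/3$ is sharp: it is attained by loops parallel to Wegner's solutions of Ulam's floating body problem.}
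\end{abstract}

\section{INTRODUCTION}
A fixed-wing aircraft that loiters over a sensor or patrols a perimeter flies a closed loop. It is commonly modeled as a Dubins vehicle, which moves forward in a plane and cannot turn with radius less than $r$. Such a vehicle cannot stop. To change its direction of travel, it must in general leave the loop, turn around and merge with the loop again.

Shortest paths that merge tangentially with a given line or circle are well understood. Manyam, Casbeer, Von Moll and Fuchs \cite{manyam} study paths from a distant configuration to a circle of radius $r$, treating clockwise and counter-clockwise arrival as two separate problems. Optimal feedback laws for reaching a circle of radius $r$ and a straight route appear in \cite{balluchi} and \cite{soueres}. Chen \cite{chen} solves the circle problem for all radii and initial configurations, corrects some statements of \cite{manyam}, and notes that the candidates containing a straight segment have the same length for both directions. In all of these works the shape of the target is fixed. The closest worst-case result is that of Kim and Cheong \cite{kim}, whose bounds for two configurations include the length $7\pi r/3$ needed to return to the same point with the opposite heading. This bounds the cost of a reversal on every loop. We know of no better general bound, and of no study of how the cost depends on the loop.

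In this paper we ask how much a change of direction can cost, and on which loops it costs the most. The vehicle may choose where it leaves and where it rejoins. On a circle the answer is $2\pi r$, independently of the radius (Proposition \ref{prop:circle}), so the two optimal lengths sought in \cite{manyam} never differ by more than $2\pi r$. Our main result is that every other closed loop of curvature at most $1/r$ has a strictly shorter reversal (Proposition \ref{prop:main}). Among convex loops with this curvature bound we also find the cheapest ones (Proposition \ref{prop:convex}) and, for bounded length, the sharp stability exponent of the main inequality (Proposition \ref{prop:stable}).

The equality case meets a classical problem. A closed curve on which all arcs of some fixed length have equal chords is called a bicycle curve \cite{tabachnikov}. These curves arise in Ulam's problem on bodies that float in equilibrium in every position, and Auerbach \cite{auerbach} and Wegner \cite{wegner} found examples other than circles. Curves parallel to the envelopes of Wegner's chords were used in \cite{bialy} to construct magnetic billiards. In our problem, a loop parallel to a bicycle curve with chord $2r$ can match the circle on the natural family of two-arc reversals. The tie is broken by inserting a short straight segment, and the small size of the resulting gain explains the exponent $1/3$.

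We write L and R for left and right arcs of radius $r$, C for either, and S for a straight segment. Dubins' theorem \cite{dubins} says that a shortest path between any two configurations exists and has type CSC or CCC, where pieces may have length zero. This is the only result from the literature on which our proofs depend.

\subsection{Problem Statement}
We scale lengths so that $r=1$, and identify the plane with $\mathbb{C}$. A \emph{path} of length $\ell$ is a curve $z:[0,\ell]\to\mathbb{C}$ with $z'=e^{i\psi}$, where the real heading $\psi$ is 1-Lipschitz. A \emph{loop} of length $P$ is a $P$-periodic curve $\gamma:\mathbb{R}\to\mathbb{C}$ with $\gamma'=e^{i\theta}$, where $\theta$ is continuous. A \emph{reversal} of $\gamma$ from $s$ to $t$ is a path with
\begin{align*}
z(0)&=\gamma(s), & z'(0)&=\gamma'(s),\\
z(\ell)&=\gamma(t), & z'(\ell)&=-\gamma'(t).
\end{align*}
It is allowed to cross the loop. Let $\Rev(\gamma)$ be the least length of a reversal over all $s$ and $t$; the minimum exists by the Arzel\`a--Ascoli theorem. The problem is to find sharp bounds for $\Rev(\gamma)$ and the loops that attain them.

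\subsection*{Notations:}
\begin{center}
\begin{tabular}{rp{2.4in}}
$\theta,\ \psi$: & Heading of the loop and of a path\\
$p$: & $\gamma-ie^{i\theta}$, center of the right turning circle\\
$q$: & $\gamma+ie^{i\theta}$, center of the left turning circle\\
$d,\ \xi$: & Length and direction of $p(t)-p(s)$\\
$\alpha_1,\ \alpha_2$: & The angles $\xi-\theta(s)$ and $\theta(t)-\xi$\\
$m,\ \delta$: & $\frac12(\theta(t)+\theta(s))$ and $\frac12(\theta(t)-\theta(s))$\\
$\phi_1,\ \phi_2,\ L_S$: & Lengths of the arcs and segment of a CSC path
\end{tabular}
\end{center}

\section{Main Result}\label{sec:main}

\begin{assumption}\label{as:fly}
The loop is flyable, that is, $\theta$ is 1-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:convex}
The loop runs once around the boundary of a convex set.
\end{assumption}

Each statement below says which assumptions it uses. Assumption \ref{as:fly} permits self-intersections, any turning number, and discontinuous curvature.

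Two symmetries reduce the number of cases. A reversal run backwards is again a reversal. Reflecting the plane preserves $\Rev$ and exchanges L with R and $p$ with $q$. We may therefore take circles and convex loops to be counter-clockwise.

\subsection{Circular loops}

\begin{prop}\label{prop:circle}
If $\gamma$ runs around a circle of any radius $\rho>0$, then $\Rev(\gamma)=2\pi$, and a shortest reversal starts at every point of the circle. If $\gamma$ is counter-clockwise and $\rho<2$, the shortest reversals are the RL paths with
\[
\phi_1=\arccos\frac{1}{\rho+1},\qquad \phi_2=2\pi-\phi_1,
\]
together with these paths run backwards.
\end{prop}

For $\rho=1$ the arcs are $\pi/3$ and $5\pi/3$, the two critical angles found in \cite{manyam}. The proposition concerns one instance of the problem treated in \cite{chen}. We give a direct proof from two lemmas that are needed throughout. The first is a variant of the classical Schur--Schwarz chord estimate, and the second is the usual RSL length formula in a convenient form. All lemmas are proved in the Appendix.

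\begin{lemma}\label{lem:tent}
Let $0<\ell\le2\pi$, and let $\psi$ be 1-Lipschitz on $[0,\ell]$ with $\psi(0)=-\psi(\ell)$. Then
\[
\int_0^\ell\cos\psi(u)\,du\ \ge\ 2\sin\frac{\ell}{2}.
\]
Equality implies $|\psi(u)|=\dist(u,u_0+\ell\mathbb{Z})$ for some $u_0$.
\end{lemma}

\begin{lemma}\label{lem:rsl}
Suppose $d\ge2$ and $|\alpha_1|,|\alpha_2|\le\mu$, where $\mu=\arcsin(2/d)$. Then there is an RSL reversal from $s$ to $t$ with $\phi_1=\mu-\alpha_1$, $L_S=\sqrt{d^2-4}$ and $\phi_2=\pi+\mu+\alpha_2$. Its length is
\begin{equation}\label{eq:rsl}
2\pi+\alpha_2-\alpha_1+g(d),
\end{equation}
where $g(d)=L_S-2\arctan(L_S/2)$. Moreover, $0\le g(d)\le(d-2)^{3/2}$ for $2\le d\le3$, and $g(d)\ge\frac12(d-2)^{3/2}$ for $d\ge2$ close to $2$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:circle}]
Center the circle at the origin, so that $\gamma=-i\rho e^{i\theta}$. Then $p$ runs around a circle of radius $\rho+1$. Choose $s,t$ with $\delta=\arcsin(1/(\rho+1))$. We get $d=2$ and $\alpha_1=\alpha_2=\delta$, and Lemma \ref{lem:rsl} gives the stated RL path of length $2\pi$.

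Now take any reversal, and rotate the plane so that $\psi(0)=-a$ and $\psi(\ell)=a$. Then
\[
z(\ell)-z(0)=i\rho e^{ia}+i\rho e^{-ia}=2i\rho\cos a .
\]
This excludes $\ell=0$, and its real part gives $\int_0^\ell\cos\psi=0$. By Lemma \ref{lem:tent}, $\ell\ge2\pi$.

If $\ell=2\pi$, then $|\psi(u)|=\dist(u,u_0+2\pi\mathbb{Z})$. At an interior zero $\psi$ changes sign, because $\psi(0)=-\psi(\ell)$. Thus $\psi'=\pm1$ with at most one switch. A full turn is not a reversal, so the path has type RL or LR. The arcs of an LR reversal have centers $q(s)$ and $q(t)$ at distance $2$. This is impossible for $\rho<2$, since $|q|=|\rho-1|<1$. An RL reversal has $d=2$, so it is the path above or such a path run backwards.
\end{proof}

\begin{corol}
From any initial configuration, the shortest paths that reach a given circle tangentially in the clockwise and in the counter-clockwise direction differ in length by at most $2\pi$. The bound is attained for every radius.
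\end{corol}
\begin{proof}
Append a shortest reversal to the shorter path. Equality holds when the vehicle starts on the circle with a tangential heading.
\end{proof}

\subsection{General flyable loops}\label{subsec:general}

\begin{prop}\label{prop:main}
Under Assumption \ref{as:fly}, $\Rev(\gamma)\le2\pi$. Equality holds if and only if $\gamma$ runs around a circle, possibly several times.
\end{prop}

In view of Proposition \ref{prop:circle}, we assume
\begin{equation}\label{eq:hyp}
\Rev(\gamma)\ge2\pi
\end{equation}
and show that $\gamma$ is circular. We slide a pair of touching turning circles once around the loop, letting them change sides where necessary. Two quantities will turn out to be nondecreasing during this motion, and hence constant.

For $s<t\le s+\pi$, write $\gamma(t)-\gamma(s)=e^{im}(X+iY)$. As in \cite{kim}, the half-sum and half-difference of the headings give simple expressions for the distances between turning centers:
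\begin{equation}\label{eq:centers}
\begin{aligned}
p(t)-p(s)&=e^{im}(X+2\sin\delta+iY),\\
q(t)-q(s)&=e^{im}(X-2\sin\delta+iY).
\end{aligned}
\end{equation}
Lemma \ref{lem:tent}, applied to $\theta-m$, gives
\begin{equation}\label{eq:X}
X\ge2\sin\frac{t-s}{2}>0 .
\end{equation}
Let $D(s,t)$ be the larger of the lengths of the two vectors in (\ref{eq:centers}). Since $|\delta|\le\pi/2$, it is the first when $\delta\ge0$ and the second when $\delta\le0$.

\begin{lemma}\label{lem:slide}
Under Assumption \ref{as:fly}, there is a $P$-periodic 1-Lipschitz function $h:\mathbb{R}\to(0,\pi/2]$ such that $D(u-h(u),u+h(u))=2$ for all $u$.
\end{lemma}

Put $s(u)=u-h(u)$ and $t(u)=u+h(u)$; both are nondecreasing. We now regard $m,\delta,X,Y$ as Lipschitz functions of $u$, the last three being periodic. Since $X>0$ and $X^2+Y^2\le4$, the function $\beta=\arcsin(Y/2)$ is also periodic and Lipschitz. Reflection preserves $h$ and changes the signs of $\delta$ and $\beta$. We will use the fact that two Lipschitz functions which agree on a measurable set have equal derivatives almost everywhere (a.e.) on that set.

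\subsubsection{RL and LR Paths}
Where $\delta\ge0$, we have
\begin{equation}\label{eq:chord}
p(t(u))-p(s(u))=2e^{i(m+\beta)}
\end{equation}
and $\cos\beta=X/2+\sin\delta>\sin\delta$. Hence $|\beta|+\delta<\pi/2$, and the angles $\alpha_1=\delta+\beta$ and $\alpha_2=\delta-\beta$ lie in $(-\pi/2,\pi/2)$. Lemma \ref{lem:rsl} gives an RL reversal of length $2\pi-2\beta$. By (\ref{eq:hyp}) and reflection,
\begin{equation}\label{eq:sign}
\beta\le0\ \text{ where }\delta\ge0,\qquad \beta\ge0\ \text{ where }\delta\le0 .
\end{equation}

The function $\sigma(s)=s+\theta(s)$ is nondecreasing, and $dp=e^{i\theta}d\sigma$. Let $v_1,v_2\ge0$ be the derivatives of $\sigma(s(u))$ and $\sigma(t(u))$. As $\theta$ is continuous, $p(s(u))$ and $p(t(u))$ have derivatives $v_1e^{i\theta(s)}$ and $v_2e^{i\theta(t)}$ wherever $v_1,v_2$ exist. Also, a.e.,
\begin{equation}\label{eq:v}
v_1+v_2=2+2m',\qquad v_2-v_1=2(h+\delta)' .
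\end{equation}
Differentiate (\ref{eq:chord}), divide by $e^{i(m+\beta)}$, and separate real and imaginary parts. This gives, a.e. on $\{\delta\ge0\}$,
\begin{align}
v_1\cos\alpha_1&=v_2\cos\alpha_2,\label{eq:real}\\
v_1\sin\alpha_1+v_2\sin\alpha_2&=2(m'+\beta').\label{eq:imag}
\end{align}
By (\ref{eq:real}) and (\ref{eq:sign}),
\begin{equation}\label{eq:mono}
(v_2-v_1)\cos\alpha_2=-2v_1\sin\delta\sin\beta\ \ge\ 0 .
\end{equation}
Thus $(h+|\delta|)'\ge0$ a.e. on $\{\delta\ge0\}$, and by reflection also a.e. on $\{\delta\le0\}$. Periodicity now shows that
\begin{equation}\label{eq:const}
h+|\delta|\ \text{ is constant.}
\end{equation}
Consequently $v_1=v_2=:v$ and $v\sin\delta\sin\beta=0$ a.e. on $\{\delta\ge0\}$.

On the open set $\{\beta<0\}$ we have $\delta>0$ by (\ref{eq:sign}), so $v=0$ a.e. there. Then (\ref{eq:v}) gives $m'=-1$, and (\ref{eq:imag}) gives $\beta'=1$. So the periodic function $\beta$ cannot have a negative minimum. By reflection it cannot have a positive maximum, and therefore $\beta\equiv0$. Equations (\ref{eq:v}) and (\ref{eq:imag}) reduce to
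\begin{equation}\label{eq:speed}
v=\frac{1}{1-\sin\delta},\qquad m'=\frac{\sin\delta}{1-\sin\delta}
\end{equation}
a.e. on $\{\delta\ge0\}$.

If $\delta>0$ everywhere, we have shown so far that $p$ is a bicycle curve. This does not force a circle, as Lemma \ref{lem:wegner} below shows.

\subsubsection{RSL and LSR Paths}
Fix $u$ such that $\delta(u)>0$ and $\delta'(u)$ exists. By (\ref{eq:speed}), the functions $m$, $p\circ s$ and $p\circ t$ are $C^1$ near $u$. For small $\eta>0$, let the vehicle leave slightly earlier, at $s(u-\eta)$, and rejoin slightly further on, at $t(u+\eta)$. The vector between the turning centers becomes
\begin{multline*}
e^{im}\big(2+\eta ve^{i\delta}+\eta ve^{-i\delta}+o(\eta)\big)\\
=e^{im}\big(2+2\eta v\cos\delta+o(\eta)\big),
\end{multline*}
with $m,\delta,v$ evaluated at $u$. Hence $2<d\le2+O(\eta)$ and $\xi=m(u)+o(\eta)$. Both $\alpha_1$ and $\alpha_2$ tend to $\delta(u)<\pi/2$, so Lemma \ref{lem:rsl} applies. We have
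\begin{align*}
\alpha_2-\alpha_1&=m(u+\eta)+m(u-\eta)-2\xi\\
&\qquad+\delta(u+\eta)-\delta(u-\eta)\\
&=2\eta\,\delta'(u)+o(\eta),
\end{align*}
whereas $g(d)=O(\eta^{3/2})$. The reversal therefore has length $2\pi+2\eta\delta'(u)+o(\eta)$, and (\ref{eq:hyp}) gives $\delta'(u)\ge0$.

By reflection, $|\delta|'\ge0$ a.e. on $\{\delta\ne0\}$, and $|\delta|'=0$ a.e. on $\{\delta=0\}$. So the periodic function $|\delta|$ is constant, and by continuity so is $\delta$. After a reflection we may take $\delta\ge0$. Now $h$ is constant by (\ref{eq:const}), and $m'$ is constant by (\ref{eq:speed}). Since $\theta(u+h)=m(u)+\delta$, the loop has constant curvature. Being closed, it is circular. This proves Proposition \ref{prop:main}. \hfill$\square$

\subsection{Convex loops}

\begin{prop}\label{prop:convex}
Under Assumptions \ref{as:fly} and \ref{as:convex}, $\Rev(\gamma)\ge\pi$. Equality holds if and only if $\gamma$ consists of two unit semicircles joined by two parallel segments of length at least $2$.
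\end{prop}

\begin{proof}
Let $N=ie^{i\theta}$ be the inward normal. We use the following form of Blaschke's rolling theorem:
\begin{equation}\label{eq:support}
\langle q(t)-q(s),N(s)\rangle\ge0\quad\text{for all }s,t .
\end{equation}
Indeed, the left side vanishes at $t=s$ and $t=s+P$. In between, its derivative $(1-\theta'(t))\sin(\theta(t)-\theta(s))$ is first nonnegative and then nonpositive.

Take a reversal from $s$ to $t$ of length $\ell\le\pi$. Rotate the plane so that $\psi(0)=-a$ and $\psi(\ell)=a$, where $|a|\le\ell/2$. Then $N(s)=ie^{-ia}$, $N(t)=-ie^{ia}$ and
\[
w:=q(t)-q(s)=\int_0^\ell e^{i\psi}\,du-2i\cos a .
\]
Applying (\ref{eq:support}) in both orders gives
\begin{equation}\label{eq:two}
\langle w,ie^{-ia}\rangle\ge0,\qquad\langle w,ie^{ia}\rangle\ge0 .
\end{equation}
If $|a|=\pi/2$, the path is a semicircle and $w=2$, which contradicts (\ref{eq:two}). So $\cos a>0$, and adding the two inequalities gives $\operatorname{Im}w\ge0$. On the other hand,
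\[
-\tfrac{\pi}{2}\le\psi(u)\le\min(u-a,\ a+\ell-u)\le\tfrac{\pi}{2}.
\]
Taking sines and integrating gives $\operatorname{Im}w\le-2\cos(\ell/2)$. Hence $\ell=\pi$, which proves the bound.

In this case $\psi(u)=\min(u-a,a+\pi-u)$. Then $w=2$, and (\ref{eq:two}) forces $a=0$. Thus $N(s)=i=-N(t)$, and (\ref{eq:support}) confines the whole curve $q$ to the horizontal line through $q(s)$ and $q(t)$. It follows that $(1-\theta')\sin\theta=0$ a.e., so $\gamma$ has curvature $1$ wherever its tangent is not horizontal. Since $\theta$ is monotone and gains $2\pi$ in a period, $\gamma$ consists of two unit semicircles and two horizontal legs. The curve $q$ covers a segment as long as a leg, so the legs have length at least $|w|=2$.

Conversely, on such a loop a quarter turn to the left followed by a quarter turn to the right leads from the start of one leg to the other leg, and is a reversal.
\end{proof}

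Convexity cannot simply be dropped here, since a loop that touches itself with opposite headings has $\Rev(\gamma)=0$.

\subsection{Nearly circular loops}

\begin{prop}\label{prop:stable}
Consider loops satisfying Assumptions \ref{as:fly} and \ref{as:convex}.

$(i)$ For every $\Lambda$ there is a constant $K_\Lambda$ such that each loop of length at most $\Lambda$ lies within Hausdorff distance $K_\Lambda(2\pi-\Rev(\gamma))^{1/3}$ of a circle.

$(ii)$ There are constants $K_1,K_2>0$ and loops $\gamma_\tau$ of bounded length, defined for all small $\tau>0$, such that $\gamma_\tau$ has Hausdorff distance at least $K_1\tau$ from every circle and $2\pi-\Rev(\gamma_\tau)\le K_2\tau^3$. Hence $(i)$ is false with any larger exponent.
\end{prop}

\subsubsection{The Estimate}
Put $\varepsilon=2\pi-\Rev(\gamma)$ and $\eta=\varepsilon^{2/3}$. Implied constants in this part depend only on $\Lambda$. The case $\varepsilon=0$ is Proposition \ref{prop:main}, and the case $\eta>0.1$ is covered by taking $K_\Lambda$ large. So let $0<\eta\le0.1$.

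Use the arc length $\sigma=s+\theta(s)$ of $p$ as the parameter. Its period is $\Pi=P+2\pi$, and $0\le d\theta/d\sigma\le\frac12$. For the pair of parameters $\sigma$ and $\sigma+c$ with $2\le c\le2.2$, regard $d,\xi,\alpha_1,\alpha_2$ as functions of $(\sigma,c)$. The chord direction lies between the two headings, so
\[
\alpha_1,\alpha_2\ge0,\qquad\alpha_1+\alpha_2\le1.1 .
\]
Projecting the arc on its middle tangent gives $4\sin(c/4)\le d\le c$. In particular $\alpha_1,\alpha_2$ are Lipschitz with an absolute constant. Differentiation gives
\begin{equation}\label{eq:partials}
\begin{gathered}
\partial_cd=\cos\alpha_2>0.4,\qquad\partial_\sigma d=\cos\alpha_2-\cos\alpha_1,\\
\partial_\sigma\xi=(\sin\alpha_1+\sin\alpha_2)/d .
\end{gathered}
\end{equation}
Since $\sin1.1<2/2.2$, Lemma \ref{lem:rsl} applies whenever $d\ge2$. In that case
\begin{equation}\label{eq:onesided}
\partial_\sigma d\le\max(\alpha_1-\alpha_2,0)\le\varepsilon+(d-2)^{3/2}.
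\end{equation}

The equation $d(\sigma,c_*(\sigma))=2$ defines a periodic $C^1$ function $c_*$ with values in $[2,2\pi/3]$. By (\ref{eq:partials}) and (\ref{eq:onesided}), $c_*'\ge-2.5\varepsilon$. A one-sided bound on the derivative of a periodic function bounds its oscillation, so $c_*$ has oscillation $O(\varepsilon)$. Let $c_0=\max c_*$. For $c_0\le c\le c_0+\eta$ we have $c<2.2$ and $0\le d-2\le O(\eta)$, and so $\partial_\sigma d\le O(\varepsilon)$. Therefore $d(\cdot,c)$ has oscillation $O(\varepsilon)$ for each such $c$.

From now on evaluate all angles at $c=c_0$. By (\ref{eq:partials}),
\begin{align*}
\cos\alpha_1&=\frac{d(\sigma-\eta,c_0+\eta)-d(\sigma,c_0)}{\eta}+O(\eta),\\
\cos\alpha_2&=\frac{d(\sigma,c_0+\eta)-d(\sigma,c_0)}{\eta}+O(\eta).
\end{align*}
Both cosines thus have oscillation $O(\varepsilon/\eta+\eta)=O(\varepsilon^{1/3})$. Their means are equal, because their difference is $\partial_\sigma d$. The mean of $\alpha_1+\alpha_2$ is $2\pi c_0/\Pi$, so one of the two angles takes a value $\alpha_*\ge2\pi/\Pi$. For $0\le\alpha\le1.1$,
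\[
|\cos\alpha-\cos\alpha_*|\ge2\sin\frac{\alpha_*}{2}\,\sin\frac{|\alpha-\alpha_*|}{2}.
\]
It follows that both $\alpha_1$ and $\alpha_2$ equal $\alpha_*+O(\varepsilon^{1/3})$.

By (\ref{eq:partials}), $\partial_\sigma\xi$ is within $O(\varepsilon^{1/3})$ of its mean $2\pi/\Pi$. So, for some constant $\theta_0$,
\[
\theta=\xi-\alpha_1=\theta_0+2\pi\sigma/\Pi+O(\varepsilon^{1/3})
\]
over one period. Integrating $dp=e^{i\theta}d\sigma$ and adding $ie^{i\theta}$ gives
\[
\gamma=\text{const}-\frac{iP}{2\pi}\,e^{i(\theta_0+2\pi\sigma/\Pi)}+O(\varepsilon^{1/3}),
\]
which proves $(i)$.

\subsubsection{Sharpness}
The curves in the next lemma are due to Wegner \cite{wegner}. The equation for $\delta_*$ is a case of the condition $\tan n\delta=n\tan\delta$ of \cite[Theorem 7]{tabachnikov}. We include a short derivation, because we need smooth dependence on $\tau$ with the chord length held at $2$.

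\begin{lemma}\label{lem:wegner}
The equation $10\delta-\arctan(10\tan\delta)=\pi$ has a root $\delta_*\in(\pi/8,3\pi/20)$. For small $|\tau|$ there are closed unit-speed curves $p_\tau(\sigma)$ and numbers $b_\tau$, smooth in all variables, with the following properties.

$(a)$ $p_0$ is a counter-clockwise circle of radius $1/\sin\delta_*$, the period of $p_\tau$ tends to its circumference, and $b_0=2\delta_*/\sin\delta_*$.

$(b)$ For all $\sigma$, the chord from $p_\tau(\sigma)$ to $p_\tau(\sigma+b_\tau)$ has $d=2$ and $\alpha_1=\alpha_2$.

$(c)$ Two of the widths of $p_\tau$ differ by at least $K|\tau|$, for a constant $K>0$.
\end{lemma}

Let $\gamma_\tau=p_\tau+ip_\tau'$, reparametrized by arc length. The curvature $\kappa$ of $p_\tau$ is close to $\sin\delta_*\in(\frac13,\frac12)$, so $\gamma_\tau$ is a convex loop of curvature $\kappa/(1-\kappa)<1$. Its right turning centers trace $p_\tau$, and $\gamma_0$ is a circle with radius in $(1,2)$.

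\begin{lemma}\label{lem:cubic}
There is a constant $K_2$ such that $\Rev(\gamma_\tau)\ge2\pi-K_2\tau^3$ for all small $\tau>0$.
\end{lemma}

Each width of $\gamma_\tau$ is the corresponding width of $p_\tau$ minus $2$. Any two widths of a curve differ by at most four times its Hausdorff distance from a circle. So Lemmas \ref{lem:wegner} and \ref{lem:cubic} give $(ii)$ with $K_1=K/4$, and Proposition \ref{prop:stable} is proved. \hfill$\square$

\section{Summary of results}

Table \ref{tab:summary} lists the bounds for a general turn radius $r$. The proof in Section \ref{subsec:general} also shows where a short reversal can be found on a non-circular flyable loop. $(i)$ Slide the pair of touching turning circles of Lemma \ref{lem:slide} around the loop. At any position where (\ref{eq:sign}) fails, an RL or LR reversal is shorter than $2\pi r$. $(ii)$ If (\ref{eq:sign}) holds everywhere, then $|\delta|$ has negative derivative at some position. Moving the two circles slightly apart there gives an RSL or LSR reversal shorter than $2\pi r$.

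\begin{table}[t]
\caption{LENGTH OF THE SHORTEST REVERSAL}
\label{tab:summary}
\begin{center}
\begin{tabular}{p{2.05in}l}
\hline
Loop & $\Rev$\\
\hline
Circle of any radius & $=2\pi r$\\
Any other flyable loop & $<2\pi r$\\
Racetrack with turns of radius $r$, legs $\ge2r$ & $=\pi r$\\
Any other convex flyable loop & $>\pi r$\\
The loop $r\gamma_\tau$, parallel to a Wegner curve & $=(2\pi-\Theta(\tau^3))\,r$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
We determined the largest possible cost of reversing direction on a closed planar loop of curvature at most $1/r$, when the departure and arrival points are free. It is $2\pi r$, and circles are the only loops that require it. Among convex loops, the racetracks of Proposition \ref{prop:convex} are the cheapest, at half that cost. For convex loops of bounded length the characterization of the circle is stable, with sharp exponent $1/3$. We have not treated stability for non-convex loops, or non-circular curves that are too sharp to fly. The same question can also be asked on the sphere and for loops in three dimensions.

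\begin{thebibliography}{10}

\bibitem{manyam}
S.~G. Manyam, D.~Casbeer, A.~L. Von~Moll, and Z.~Fuchs, ``Shortest Dubins path to a circle,'' arXiv:1804.07238, 2018.

\bibitem{balluchi}
A.~Balluchi and P.~Sou\`eres, ``Optimal feedback control of Dubins' car tracking circular reference paths,'' in \emph{Proc. 35th IEEE Conference on Decision and Control}, 1996, pp. 3558--3563.

\bibitem{soueres}
P.~Sou\`eres, A.~Balluchi, and A.~Bicchi, ``Optimal feedback control for route tracking with a bounded-curvature vehicle,'' in \emph{Proc. IEEE International Conference on Robotics and Automation}, 2000.

\bibitem{chen}
Z.~Chen, ``On Dubins paths to a circle,'' \emph{Automatica}, vol. 117, 108996, 2020.

\bibitem{kim}
H.-S. Kim and O.~Cheong, ``The cost of bounded curvature,'' arXiv:1106.6214, 2011.

\bibitem{tabachnikov}
S.~Tabachnikov, ``Tire track geometry: variations on a theme,'' \emph{Israel Journal of Mathematics}, vol. 151, pp. 1--28, 2006; arXiv:math/0405445.

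\bibitem{auerbach}
H.~Auerbach, ``Sur un probl\`eme de M. Ulam concernant l'\'equilibre des corps flottants,'' \emph{Studia Mathematica}, vol.~7, pp. 121--142, 1938.

\bibitem{wegner}
F.~Wegner, ``Floating bodies of equilibrium. Explicit solution,'' arXiv:physics/0603160, 2006.

\bibitem{bialy}
M.~Bialy, A.~E. Mironov, and L.~Shalom, ``Magnetic billiards: non-integrability for strong magnetic field; Gutkin type examples,'' arXiv:2001.02119, 2020.

\bibitem{dubins}
L.~E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{American Journal of Mathematics}, vol.~79, no.~3, pp. 497--516, 1957.

\end{thebibliography}

\section{Appendix A}

\subsection{Proof of Lemma \ref{lem:tent}}
\begin{proof}
The function $|\psi|$ has equal values at $0$ and $\ell$, so it extends to an $\ell$-periodic 1-Lipschitz function $f$. It vanishes at some $u_0$, by the intermediate value theorem. Hence $f(u)\le|u-u_0|\le\pi$ on the period $|u-u_0|\le\ell/2$. The cosine is strictly decreasing on $[0,\pi]$, and integration over this period gives both claims.
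\end{proof}

\subsection{Proof of Lemma \ref{lem:rsl}}
\begin{proof}
The hypotheses make $\phi_1$ and $\phi_2$ nonnegative. Starting from $\gamma(s)$, turn right through $\phi_1$ about $p(s)$. The heading becomes $\theta(s)-\phi_1=\xi-\mu$. After a straight segment of length $L_S$, the center of the left turning circle is
\[
p(s)+(L_S+2i)e^{i(\xi-\mu)}=p(s)+de^{i\xi}=p(t).
\]
A left turn through $\phi_2$ brings the heading to $\theta(t)+\pi$ and the position to $p(t)+ie^{i\theta(t)}=\gamma(t)$. Since $\mu=\pi/2-\arctan(L_S/2)$, the total length is (\ref{eq:rsl}).

Finally, $0\le g\le L_S^3/12$, and $g\sim L_S^3/12$ as $L_S\to0$. The stated bounds follow from $4(d-2)\le L_S^2\le5(d-2)$ for $2\le d\le3$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:slide}}
\begin{proof}
Fix $s$. For a.e. $t\in(s,s+\pi)$ with $\delta\ge0$, the derivative of $D^2/2$ in $t$ is $1+\theta'(t)\ge0$ times
\begin{align*}
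\langle p(t)-p(s),e^{i\theta(t)}\rangle
&=\int_s^t\cos(\theta(u)-\theta(t))\,du+\sin2\delta\\
&\ge\sin(t-s)+\sin2\delta\ \ge\ 0 .
\end{align*}
Here we used $|\theta(u)-\theta(t)|\le t-u\le\pi$. Reflection covers $\delta\le0$. The same computation at the other endpoint shows that $D$ is nonincreasing in $s$. Thus $D$ is nondecreasing under inclusion of intervals $[s,t]$ of length at most $\pi$.

We have $D=0$ when $t=s$, and $D\ge X\ge2$ when $t=s+\pi$, by (\ref{eq:X}). So there is a least $h(u)\in(0,\pi/2]$ with $D(u-h(u),u+h(u))=2$, and $h$ is periodic. Suppose that $h(\tilde u)>h(u)+|u-\tilde u|$. The interval with center $\tilde u$ and half-length $h(u)+|u-\tilde u|$ contains $[u-h(u),u+h(u)]$, so it has $D\ge2$. This contradicts the minimality of $h(\tilde u)$. Hence $h$ is 1-Lipschitz.
\end{proof}

\subsection{Proof of Lemma \ref{lem:wegner}}
\begin{proof}
The function $F(\delta)=10\delta-\arctan(10\tan\delta)$ has $F'>0$ on $(0,\pi/2)$, and $F(\pi/8)<\pi<F(3\pi/20)$. This gives $\delta_*$.

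Take parameters $(\delta_0,\nu,\tau)$ near $(\delta_*,10,0)$, and put $\omega=\sin\delta_0$ and $k=(\nu^2-1)\omega^3$. We move a chord with midpoint $M(\sigma)$ and direction $m(\sigma)$ according to
\begin{gather*}
M'=e^{im}\cos\delta,\qquad m'=\sin\delta,\\
\sin\delta=\omega+\tfrac k2\left(|M|^2-\cot^2\delta_0\right),
\end{gather*}
where $0<\delta<\pi/2$, $M(0)=-i(\cot\delta_0-\tau)$ and $m(0)=0$. For $\tau=0$ the solution is $\delta=\delta_0$, $m=\omega\sigma$, $M=-ie^{im}\cot\delta_0$. For small $\tau$ it therefore exists, and is smooth in all variables, on a fixed interval covering several revolutions in each direction.

Write $Me^{-im}=x+iy$. Then
\[
x'=\cos\delta+y\sin\delta,\qquad y'=-x\sin\delta,\qquad\delta'=kx .
\]
The endpoints $z_\pm=M\pm e^{im}$ satisfy $z_\pm'=e^{i(m\pm\delta)}$. So they have unit speed and make equal angles with the chord. By uniqueness of solutions, $M(-\sigma)=-\overline{M(\sigma)}$ and $m(-\sigma)=-m(\sigma)$, and hence
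\begin{equation}\label{eq:mirror}
z_-(\sigma)=-\overline{z_+(-\sigma)} .
\end{equation}
Since $|z_+|^2=|M|^2+1+2x$, the curvature $\sin\delta+kx$ of $z_+$ equals $\frac k2|z_+|^2$ plus a constant. This equation for the curvature extends $z_+$ to all $\sigma$. By uniqueness again, if $\sigma_j$ is a critical point of $|z_+|$, then reflection in the line through $0$ and $z_+(\sigma_j)$ maps $z_+(\sigma_j+\sigma)$ to $z_+(\sigma_j-\sigma)$.

We now locate two such points. We have
\[
x''=-x\left(k\sin\delta+\sin^2\delta-ky\cos\delta\right),
\]
and at $\tau=0$ the bracket equals $\omega^2+k/\omega=\nu^2\omega^2$. Also $x(0)=0$ and $x'(0)=\tau(\omega+k/\omega^2)+O(\tau^2)$. So $x=\tau\nu\sin(\nu\omega\sigma)+O(\tau^2)$, and
\begin{equation}\label{eq:radial}
\begin{aligned}
\tfrac12\left(|z_+|^2\right)'&=x\cos\delta+x'\\
&=\tau A\sin(\nu\omega\sigma+\chi)+O(\tau^2),
\end{aligned}
\end{equation}
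where $A>0$ and $\chi=\arctan(\nu\tan\delta_0)$. After division by $\tau$, this is a smooth function of all variables. It has simple zeros $\sigma_1,\sigma_2$, smooth in the parameters, which at $\tau=0$ are $-(\pi+\chi)/(\nu\omega)$ and $-\chi/(\nu\omega)$.

Let $\vartheta_j$ be the polar angle of $z_+(\sigma_j)$, measured from the negative imaginary axis. At $\tau=0$ we have $z_+=-ie^{i(\delta_0+\omega\sigma)}/\omega$, and so
\[
\vartheta_1=\delta_0-\frac{\pi+\chi}{\nu},\qquad\vartheta_2-\vartheta_1=\frac{\pi}{\nu}.
\]
The equations $\vartheta_1=0$ and $\vartheta_2-\vartheta_1=\pi/10$ hold at $(\delta_*,10,0)$. Their Jacobian in $(\delta_0,\nu)$ is triangular, with nonzero diagonal entries $F'(\delta_*)/10$ and $-\pi/100$. The implicit function theorem solves them by smooth functions $\delta_0(\tau)$ and $\nu(\tau)$.

With this choice, the two reflections compose to a rotation by $\pi/5$. So $z_+$ is centrally symmetric and closed, with period $20(\sigma_2-\sigma_1)$, which is $2\pi/\omega$ at $\tau=0$. The first reflection is in the imaginary axis, and (\ref{eq:mirror}) gives $z_-(\sigma)=z_+(\sigma+2\sigma_1)$. Put $b_\tau=-2\sigma_1$ and $p_\tau(\sigma)=z_+(\sigma-b_\tau)$. Then $(a)$ holds, and $(b)$ holds over one period and hence for all $\sigma$.

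For small $\tau$ the curve is convex, and its width in the direction of $z_+(\sigma_j)$ is $2|z_+(\sigma_j)|$. Integrating (\ref{eq:radial}) from $\sigma_1$ to $\sigma_2$ gives $(c)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cubic}}
\begin{proof}
Consider the chord from $p_\tau(\sigma)$ to $p_\tau(\sigma+c)$, with $(\tau,c)$ near $(0,b_0)$. The function $\alpha_2-\alpha_1$ is smooth in $(\tau,\sigma,c)$, and it vanishes both for $\tau=0$ and for $c=b_\tau$. It is therefore $O(\tau|c-b_\tau|)$. Since $d=2$ at $c=b_\tau$, and $\partial_cd=\cos\alpha_2$ is bounded away from zero, there is a constant $B$ with
\begin{equation}\label{eq:asym}
|\alpha_2-\alpha_1|\le B\tau|d-2| .
\end{equation}

We claim that $K_2=4B^3$ works. Otherwise there is a sequence $\tau\to0^+$ for which the shortest reversals have length $\ell<2\pi-4B^3\tau^3$. By Dubins' theorem each has type CSC or CCC. Pass to a subsequence on which the type is fixed, and on which the endpoints and the lengths of the three pieces converge. The limit is a reversal of the circle $\gamma_0$ of length at most $2\pi$. By Proposition \ref{prop:circle}, after running the paths backwards if necessary, it is the RL path with arcs $\pi/2-\delta_*$ and $3\pi/2+\delta_*$. So (\ref{eq:asym}) applies to the endpoints for small $\tau$. The type is RSL with a segment tending to zero, LRL with a first arc tending to zero, or RLR with a last arc tending to zero.

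In the RSL case, the arcs agree with those of Lemma \ref{lem:rsl} modulo $2\pi$ and have the same limits, so they are equal to them. Thus
\[
\ell\ge2\pi-B\tau(d-2)+\tfrac12(d-2)^{3/2}.
\]
The right side is at least $2\pi$ if $d-2\ge4B^2\tau^2$, and at least $2\pi-4B^3\tau^3$ otherwise. This is a contradiction.

In the other two cases, let $I$ be the parameter interval of the vanishing arc, let $a$ be its length, and let $\psi_*$ be the heading at the switch from R to L. Adding the three arcs gives
\[
\ell=2a+\theta(s)+\theta(t)+\pi-2\psi_* .
\]
Along an arc one turning center is fixed, and the other moves with velocity $2e^{i\psi}$. In both cases this gives
\[
de^{i\xi}=2ie^{i\psi_*}+2\int_Ie^{i\psi}\,du .
\]
On $I$, the angle $\psi-\psi_*$ tends to $\pi/2-\delta_*$ or to $3\pi/2+\delta_*$, so its cosine tends to $\sin\delta_*$. Taking moduli and arguments, we obtain $|d-2|\le2a$ and
\[
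\psi_*=\xi-\tfrac{\pi}{2}+a(\sin\delta_*+o(1)).
\]
Since $\sin\delta_*<\frac12$, it follows for small $\tau$ that
\begin{align*}
\ell&=2\pi+\alpha_2-\alpha_1+2a(1-\sin\delta_*+o(1))\\
&\ge2\pi-2B\tau a+a\ \ge\ 2\pi ,
\end{align*}
which is again a contradiction.
\end{proof}

\end{document}
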